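\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\xb}{\mathbf x}
\newcommand{\pb}{\mathbf p}
\newcommand{\hb}{\mathbf h}
\newcommand{\qb}{\mathbf q}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Ib}{\mathbf I}
\newcommand{\TF}{\mathrm{TF}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\softmax}{softmax}

\title{A Short Proof that One-Layer Transformers Learn\\ In-Context K-Nearest Neighbor Prediction}
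\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-Thought (CoT) allows a single attention layer to compute the $K$-nearest-neighbor ($K$-NN) rule by retrieving one neighbor at a time. \citet{WuCao2026} proved that gradient descent from zero finds such a layer: the population loss vanishes, and the two coefficients of the attention matrix diverge with limiting ratio $-2$. Their proof computes sharp asymptotics of the gradient and then counts upcrossings of the ratio. We give a short, self-contained proof that needs neither step. Square-summability of the gradients provides a subsequence along which the derivative in the masking coefficient is very small. A pointwise inequality shows that the loss must vanish along this subsequence, and monotonicity of the loss extends this to the whole trajectory. The proof also works under weaker hypotheses. In particular, the learning rate may be an absolute constant, in place of $O(N^{-2})$ for context length $N$.
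\end{abstract}

\section{Introduction}

A transformer \citep{Vaswani2017} that uses Chain-of-Thought (CoT) appends its own outputs to its input, so one layer can carry out a computation with many steps. Weights that perform a given computation can often be written down directly. Showing that training finds them is harder, since the loss is nonconvex and its infimum is often approached only at infinity.

In-context nearest-neighbor prediction is one setting where this has been done. \citet{Li2024} treated the $1$-NN rule, starting from an initialization that masks the query token. \citet{WuCao2026} treated the $K$-NN rule with CoT, starting from zero. Their main theorem says that gradient descent keeps the attention matrix in the form $\diag(\alpha\Ib,0,\beta\Ib)$, that
\[
\alpha\to+\infty,\qquad \beta\to-\infty,\qquad \beta/\alpha\to-2,
\]
and that the loss tends to zero. The proof in their Appendix~D, which is the only one we know of, consists of more than forty lemmas and theorems. Much of it tracks the motion of $\beta/\alpha$ inside $(-2,0)$. We show that this motion does not have to be tracked.

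\vspace{0.1cm}
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item We prove all conclusions of that theorem (Theorem~\ref{thm:main}) from three elementary lemmas. Inside $(-2,0)$, a crude lower bound on one partial derivative replaces the gradient asymptotics, drift estimates and upcrossing count of the original proof.
\item The argument covers every $N\ge\sqrt{3d}$ and every learning rate $\eta\le1/24$. The original requires $N\ge100\sqrt d$ and $\eta\le1/(840(N+1)^2)$. We also drop the assumption that the label distribution is rotation invariant.
\end{itemize}
For completeness, we derive the $K$-NN guarantee for the trained model as well (Corollary~\ref{cor:test}). No result of the papers above is assumed.

\vspace{0.1cm}
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\delta_{ij}$ for the Kronecker delta, $\Ib_n$ for the identity matrix and $\Zb_{:,-1}$ for the last column of $\Zb$. We set $\sign(0)=0$. The quantities $d$, $N$ and $\eta$ are fixed, and constants in $O(\cdot)$ may depend on them.

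\section{Related Work}

\noindent\textbf{In-context nearest-neighbor prediction.} \citet{Li2024} used symmetry to reduce their training dynamics to two scalars, and bounded the scalar increments by differences of exponentials. Our Lemma~\ref{lem:bounds}(b) is a bound of that kind. The model, construction and theorem considered here are due to \citet{WuCao2026}, and we keep several of their ideas. These are the reduced loss, the invariance of the quadrant $\alpha\ge0\ge\beta$, the use of the descent inequality, the comparison of subsequential limits of the loss with its initial value, and a barrier argument for $\beta/\alpha<-2$.

\noindent\textbf{Training dynamics of attention and CoT.} \citet{Wang2024} analyzed sparse token selection with stochastic positional encodings. \citet{Huang2025} showed that CoT training produces multi-step gradient descent for in-context regression. \citet{Le2026} studied a two-parameter softmax model for threshold estimation, whose parameters also diverge with a limiting ratio.

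\noindent\textbf{Critical points at infinity.} Sequences along which a function converges and $(1+\|\theta\|)\|\nabla\cL(\theta)\|\to0$ are known in critical point theory as Cerami sequences; see \citet{Schechter2007}. The fact that a gradient flow has $\liminf\|\theta\|\|\nabla\cL(\theta)\|=0$, because it travels a distance $O(\sqrt t)$ by time $t$, is used for neural networks by \citet{Kranz2025}. We use a discrete version of this known observation. Our contribution is to combine it with Lemma~\ref{lem:bounds}(a).

\section{Preliminaries}

This section recalls the task and the model of \citet{WuCao2026}. We give the query the index $0$.

\subsection{\texorpdfstring{$K$}{K}-Nearest Neighbor Problem}

An instance consists of features $\xb_1,\dots,\xb_N\in\mathbb S^{d-1}$, labels $y_1,\dots,y_N\in\{\pm1\}$ and a query $\xb_0\in\mathbb S^{d-1}$. Put $U_j=\xb_j^\top\xb_0$, so that $U_0=1$ and $\|\xb_j-\xb_0\|^2=2-2U_j$. We call the instance \emph{regular} if the $N$ distances to the query are distinct and less than $2$. Equivalently, there is a permutation $\pi$ of $[N]$ with
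\[
U_{\pi(1)}>\dots>U_{\pi(N)}>-1.
\]
For $K\in[N]$, the $K$-NN prediction is $\hat y_K=\sign(\sum_{k=1}^Ky_{\pi(k)})$.

\subsection{Transformer Architecture}

\noindent\textbf{Positional encodings and embedding.} For $0\le j\le N$, let $\pb_j=s_je_{\tau(j)}$. Here $e_1,\dots,e_{N+1}$ is the standard basis of $\RR^{N+1}$, $\tau$ is a uniformly random bijection from $\{0,\dots,N\}$ to $[N+1]$, and the $s_j$ are uniform signs. These choices are independent of each other and of the instance. The vectors $\pb_j$ are always orthonormal. With $y_0=0$, the tokens and the input matrix are
\[
\hb_j=[\xb_j^\top,\ y_j,\ \pb_j^\top]^\top,\qquad \Zb^{(0)}=[\hb_1,\dots,\hb_N,\hb_0].
\]

\noindent\textbf{One-layer transformer.} With the softmax taken in each column, the model is
\[
\TF(\Zb,\Wb)=\Zb+\Vb\Zb\,\softmax(\Zb^\top\Wb\Zb),\qquad \Vb=\diag(\mathbf 0_{d\times d},1,\Ib_{N+1}).
\]
The matrix $\Vb$ is frozen, and every entry of $\Wb$ is trainable.

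\section{Construction of Transformers}

\noindent\textbf{Prediction with CoT.} Starting from $\hat\Zb^{(0)}=\Zb^{(0)}$, the model generates
\[
\hat\Zb^{(k+1)}=[\hat\Zb^{(k)},\ \TF(\hat\Zb^{(k)},\Wb)_{:,-1}].
\]
Its answer is $f_K(\Wb)=\TF(\hat\Zb^{(K-1)},\Wb)_{d+1,-1}$, the label coordinate of the $K$-th generated token. The construction uses the matrices
\[
\Wb(\alpha,\beta)=\diag(\alpha\Ib_d,\,0,\,\beta\Ib_{N+1}).
\]

\begin{lemma}[\citealp{WuCao2026}]\label{lem:cot}
Fix a regular instance, the positional encodings and $K\in[N]$. If $\alpha\to+\infty$ and $\beta/\alpha\to-2$, then $f_K(\Wb(\alpha,\beta))\to\sum_{k=1}^Ky_{\pi(k)}$.
\end{lemma}

The coefficient $\alpha$ selects the closest available point, while $\beta$ masks the query and the points already retrieved. Appendix~\ref{app:cot} gives their induction in condensed form.

\section{Training Dynamics and Generalization of Transformers}

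\noindent\textbf{Training.} Only the first generated token is supervised. Its target is $\hb_0+\Vb\hb_{\pi(1)}$, which equals $[\xb_0^\top,\,y_{\pi(1)},\,\pb_0^\top+\pb_{\pi(1)}^\top]^\top$. The sample and population losses are
\[
\ell(\Wb)=\tfrac12\big\|\TF(\Zb^{(0)},\Wb)_{:,-1}-\hb_0-\Vb\hb_{\pi(1)}\big\|^2,\qquad \cL(\Wb)=\EE[\ell(\Wb)].
\]
Gradient descent starts at $\Wb^{(0)}=\mathbf 0$ and follows $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla\cL(\Wb^{(t)})$.

\begin{assumption}[Training Distribution]\label{ass:data}
The features $\xb_0,\dots,\xb_N$ are independent and uniform on $\mathbb S^{d-1}$. Conditionally on them, $y=(y_1,\dots,y_N)\in\{\pm1\}^N$ has the same law as $-y$, and $y_iy_j$ has mean zero for $i\ne j$.
\end{assumption}

This is the assumption of \citet{WuCao2026} without the rotation invariance of the conditional law of $y$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $N\ge\sqrt{3d}$ and $0<\eta\le1/24$. Under Assumption~\ref{ass:data}, the following hold.
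\begin{enumerate}[leftmargin=*,nosep]
\item For every $t\ge0$ we have $\Wb^{(t)}=\Wb(\alpha_t,\beta_t)$ for some scalars $\alpha_t,\beta_t$. As $t\to\infty$,
\[
\alpha_t\to+\infty,\qquad\beta_t\to-\infty,\qquad\beta_t/\alpha_t\to-2.
\]
\item $\cL(\Wb^{(t)})\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. \citet[Section~5]{WuCao2026} state these conclusions for $N=\Omega(\sqrt d)$ and $\eta=O(N^{-2})$, which their Appendix~D specifies as $N\ge100\sqrt d$ and $\eta\le1/(840(N+1)^2)$. Theorem~\ref{thm:main} therefore contains their theorem.

\noindent\textbf{Testing.} Their guarantee for the trained model follows.

\begin{corollary}\label{cor:test}
Train as in Theorem~\ref{thm:main}, and draw a test instance from any distribution under which it is almost surely regular. For every $K\in[N]$, we have $f_K(\Wb^{(t)})\to\sum_{k=1}^Ky_{\pi(k)}$ almost surely, and $\PP(f_K(\Wb^{(t)})\,\hat y_K<0)\to0$.
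\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:cot} give the first claim. Hence, almost surely, $f_K(\Wb^{(t)})\hat y_K$ is either identically zero or eventually positive. Bounded convergence gives the second claim.
\end{proof}

\section{Proof Sketch}

By symmetry, training takes place in the plane of matrices $\Wb(\alpha,\beta)$ (Lemma~\ref{lem:reduction}). In this plane the nearest neighbor has logit $\alpha M$, where $M=\max_{i\in[N]}U_i$. The query has logit $\alpha r$, where $r=1+\beta/\alpha$. The main task is to show that the threshold $r$ converges to $-1$, the bottom of the support of $M$.

For $\alpha>0\ge\beta$, pointwise inequalities between attention weights give (Lemma~\ref{lem:bounds})
\begin{equation}\label{eq:sketch}
c\,\PP(r\le M\le r+1/\alpha)\le\partial_\beta\cL\le e^{2\alpha+\beta},\qquad
\partial_\alpha\cL\le4\,\partial_\beta\cL-c_\varepsilon e^{-\varepsilon\alpha}.
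\end{equation}
Along the trajectory the loss decreases and the gradients are square-summable (Lemma~\ref{lem:descent}). In particular they tend to zero, so the last inequality forces $\alpha_t\to\infty$.

Square-summability also gives $\alpha_t=O(\sqrt t)$, and gives $\partial_\beta\cL=o(1/\sqrt t)$ along a subsequence. Along this subsequence $\alpha_t\partial_\beta\cL\to0$. By the first inequality in \eqref{eq:sketch}, the threshold cannot then approach a point where $M$ has positive density. It cannot approach $1$ either, since the loss would exceed its initial value. So its limit points along the subsequence are at most $-1$, and the loss vanishes there. Because the loss is monotone, it vanishes along the whole sequence, and this forces $\limsup r_t\le-1$.

This argument replaces Appendix~D.5 and the first half of Appendix~D.6 of \citet{WuCao2026}. They determine the sign and size of each step of $\beta/\alpha$ inside $(-2,0)$, which requires leading-order asymptotics of the gradient and separate estimates for $d=2$.

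The remaining two inequalities in \eqref{eq:sketch} show that, at late times, $-\beta_t-(2+2\varepsilon)\alpha_t$ cannot increase while it is nonnegative. This gives $\liminf r_t\ge-1$.

\section{Conclusions and Limitations}

The training theorem for in-context $K$-NN follows from the descent inequality and a few pointwise bounds on softmax derivatives. Like the original, our result is asymptotic, freezes the value matrix and concerns the population loss. We have not revisited the lower bound for direct inference or the finite-margin proposition of \citet{WuCao2026}, neither of which enters the training theorem.

\appendix

\section{Proof of Lemma~\ref{lem:cot}}\label{app:cot}

Let $\qb^{(k)}=\hb_0+\sum_{m=1}^k\Vb\hb_{\pi(m)}$. We show by induction on $k\le K$ that
\[
\hat\Zb^{(k)}\to[\hb_1,\dots,\hb_N,\qb^{(0)},\dots,\qb^{(k)}].
\]
This is trivial for $k=0$. Suppose it holds for some $k<K$. Since $\Wb(\alpha,\beta)/\alpha\to\Wb(1,-2)$, the logits in the last column, divided by $\alpha$, converge to
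\[
\begin{cases}
U_{\pi(m)}&\text{for }\hb_{\pi(m)}\text{ with }m>k,\\
U_{\pi(m)}-2&\text{for }\hb_{\pi(m)}\text{ with }m\le k,\\
1-2(m+1)&\text{for }\qb^{(m)}\text{ with }0\le m\le k.
\end{cases}
\]
The values in the last two lines are at most $-1$, so by regularity the unique maximum is $U_{\pi(k+1)}$. As $\alpha\to\infty$, the weight on $\hb_{\pi(k+1)}$ therefore tends to $1$, and the next token tends to $\qb^{(k)}+\Vb\hb_{\pi(k+1)}=\qb^{(k+1)}$. This completes the induction. The label coordinate of $\qb^{(K)}$ is $\sum_{k=1}^Ky_{\pi(k)}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Under Assumption~\ref{ass:data}, the entries of $U=(U_1,\dots,U_N)$ are independent, and each is distributed as one coordinate of a uniform point on $\mathbb S^{d-1}$. We use the standard facts that this law has a density $\rho(u)\propto(1-u^2)^{(d-3)/2}$ on $(-1,1)$, and that
\[
\EE U_1=0,\qquad \EE U_1^2=\frac1d,\qquad \EE U_1^4=\frac{3}{d(d+2)}.
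\]
In particular, the instance is almost surely regular. Write $*=\pi(1)$ and $M=U_*$. If $F$ is the distribution function of $U_1$, then $M$ has density $NF^{N-1}\rho$, which is continuous and positive on $(-1,1)$.

\subsection{Reduction to Two Parameters}

For $0\le j\le N$, let $u_j=\hb_j^\top\Wb\hb_0$ be the logits, and let $a=\softmax(u)$. The output token is $\hb_0+\sum_ja_j\Vb\hb_j$. Since the $\pb_j$ are orthonormal,
\begin{equation}\label{eq:sample}
\ell=\frac12\Big(\sum_{i=1}^N(a_i-\delta_{i*})y_i\Big)^2+\frac12\sum_{j=0}^N(a_j-\delta_{j*})^2.
\end{equation}
Hold $u$ fixed and average over the labels given the features. The cross terms vanish, leaving
\begin{equation}\label{eq:phi}
\varphi=\sum_{i=1}^N(a_i-\delta_{i*})^2+\frac12a_0^2=1-2a_*+\sum_{i=1}^Na_i^2+\frac12a_0^2\in[0,2].
\end{equation}
Let $g_j=\partial\varphi/\partial u_j$. At $\Wb=\Wb(\alpha,\beta)$, the logits $u_j=\alpha U_j+\beta\delta_{j0}$ depend on the sample only through $U$. Writing $\cL(\alpha,\beta)=\cL(\Wb(\alpha,\beta))$, we obtain
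\begin{equation}\label{eq:partials}
\cL(\alpha,\beta)=\EE\varphi,\qquad \partial_\alpha\cL=\EE\sum_{j=0}^NU_jg_j,\qquad \partial_\beta\cL=\EE g_0.
\end{equation}
Here and below we may differentiate under expectations, because the tokens and all derivatives of the softmax are bounded.

\begin{lemma}\label{lem:reduction}
For all $t$ we have $\Wb^{(t)}=\Wb(\alpha_t,\beta_t)$, where $\alpha_0=\beta_0=0$ and
\[
\alpha_{t+1}=\alpha_t-\frac\eta dA_t,\qquad \beta_{t+1}=\beta_t-\frac\eta{N+1}B_t,\qquad (A_t,B_t):=(\partial_\alpha\cL,\partial_\beta\cL)(\alpha_t,\beta_t).
\]
\end{lemma}

\begin{proof}
The chain rule gives $\nabla\cL(\Wb)=\EE\sum_j(\partial\ell/\partial u_j)\,\hb_j\hb_0^\top$. Take $\Wb=\Wb(\alpha,\beta)$. By \eqref{eq:sample}, $\partial\ell/\partial u_j$ is then a function of $(U,y)$ that is even in $y$. The label row of the gradient therefore vanishes by the symmetry $y\mapsto-y$. The label column vanishes because $y_0=0$.

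The other entries of $\hb_j\hb_0^\top$ do not involve labels. In those entries, averaging over $y$ replaces $\partial\ell/\partial u_j$ by $g_j$, which is a function of $U$. Moreover,
\[
\EE\left[\begin{pmatrix}\xb_j\xb_0^\top&\xb_j\pb_0^\top\\ \pb_j\xb_0^\top&\pb_j\pb_0^\top\end{pmatrix}\,\middle|\,U\right]
=\begin{pmatrix}\frac{U_j}{d}\Ib_d&\mathbf 0\\ \mathbf 0&\frac{\delta_{j0}}{N+1}\Ib_{N+1}\end{pmatrix}.
\]
Indeed, applying one orthogonal map to all features preserves their law and fixes $U$. So the upper left block commutes with all orthogonal matrices, and its trace is $U_j$. The other blocks follow from the independent signs $s_j$ and the uniformity of $\tau(0)$. By \eqref{eq:partials},
\[
\nabla\cL(\Wb(\alpha,\beta))=\Wb\Big(\frac{\partial_\alpha\cL}{d},\frac{\partial_\beta\cL}{N+1}\Big),
\]
and the lemma follows by induction on $t$.
\end{proof}

\subsection{Gradient Bounds}

\begin{lemma}\label{lem:bounds}
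There are constants $c>0$ and, for each $\varepsilon>0$, $c_\varepsilon>0$ such that for all $\alpha\ge0\ge\beta$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=1pt,topsep=2pt]
\item $c\,\PP(0\le\alpha M-\alpha-\beta\le1)\le\partial_\beta\cL(\alpha,\beta)\le e^{2\alpha+\beta}$;
\item $\partial_\alpha\cL(\alpha,\beta)\le4\,\partial_\beta\cL(\alpha,\beta)-c_\varepsilon e^{-\varepsilon\alpha}$;
\item $\partial_\alpha\cL(0,\beta)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S=2a_*-2\sum_{i=1}^Na_i^2$. Differentiating \eqref{eq:phi} with $\partial a_k/\partial u_j=a_j(\delta_{jk}-a_k)$ gives
\begin{equation}\label{eq:g}
g_0=a_0(a_0-a_0^2+S),\qquad g_i=a_i(2a_i-a_0^2+S-2\delta_{i*})\quad(i\in[N]),\qquad \sum_{j=0}^Ng_j=0.
\end{equation}
Since $\alpha\ge0$, we have $a_*=\max_{i\in[N]}a_i$. Thus $a_*^2\le\sum_{i=1}^Na_i^2\le a_*$, so $0\le S\le1/2$. Consequently
\begin{equation}\label{eq:pointwise}
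a_0^2(1-a_0)\le g_0\le a_0,\qquad g_i\ge2a_i^2-a_0^2a_i\quad(i\ne0,*).
\end{equation}

(a) The upper bound follows from $g_0\le a_0/a_*=e^{\alpha+\beta-\alpha M}\le e^{2\alpha+\beta}$. On the event in (a) we have $a_*/e\le a_0\le a_*$. There $a_*$ is the largest of all $N+1$ weights, so $1/(e(N+1))\le a_0\le1/2$. By \eqref{eq:pointwise}, $g_0\ge c:=1/(2e^2(N+1)^2)$ on this event, and $g_0\ge0$ everywhere.

(b) Use $\sum_jg_j=0$, then \eqref{eq:pointwise} and $0\le M-U_i\le2$:
\begin{align*}
\sum_{j=0}^NU_jg_j&=(1-M)g_0-\sum_{i\ne0,*}(M-U_i)g_i\\
&\le2g_0+2a_0^2(1-a_0)-2\sum_{i\ne0,*}(M-U_i)a_i^2
\ \le\ 4g_0-2(M-U_{\pi(2)})\,a_{\pi(2)}^2.
\end{align*}
All logits are at most $\alpha$. Hence $a_{\pi(2)}\ge e^{-\varepsilon\alpha/2}/(N+1)$ on the event $\{U_{\pi(2)}\ge1-\varepsilon/2\}$, which has positive probability. Taking expectations proves (b) with
\[
c_\varepsilon=\frac{2}{(N+1)^2}\,\EE\big[(M-U_{\pi(2)})\mathbf 1\{U_{\pi(2)}\ge1-\varepsilon/2\}\big]>0.
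\]

(c) At $\alpha=0$ the weights are deterministic, with $a_1=\dots=a_N=:b$ and $a_0=1-Nb\le1/(N+1)$. Then $S=2ba_0$ and $g_0=(N+2)ba_0^2\le b/N$. By \eqref{eq:g}, $g_i+2b\delta_{i*}$ is deterministic for $i\in[N]$. Since $\EE U_i=0$,
\[
\partial_\alpha\cL(0,\beta)=g_0-2b\,\EE M\le b\,(1/N-2\,\EE M).
\]
This is nonpositive, because Jensen's and H\"older's inequalities give
\[
2\,\EE M\ge2\,\EE\max(U_1,U_2)=\EE|U_1-U_2|\ge\EE|U_1|\ge\frac{(\EE U_1^2)^{3/2}}{(\EE U_1^4)^{1/2}}\ge\frac1{\sqrt{3d}}\ge\frac1N.\qedhere
\]
\end{proof}

\subsection{Descent}

\begin{lemma}\label{lem:descent}
We have $\alpha_t\ge0\ge\beta_t$ for all $t$. The losses $L_t=\cL(\alpha_t,\beta_t)$ decrease to a limit $L_\infty\in[0,1)$, and $\sum_t(A_t^2+B_t^2)<\infty$.
\end{lemma}

\begin{proof}
Move along a line in the $(\alpha,\beta)$-plane at unit speed. The logits have constant velocities $v_j$ with $|v_j|\le\sqrt2$. With $\bar v=\sum_ka_kv_k$,
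\[
\big((\log a_j)'\big)^2=(v_j-\bar v)^2\le8,\qquad (\log a_j)''=-\sum_ka_k(v_k-\bar v)^2\in[-2,0].
\]
Hence $|a_j''|\le8a_j$ and $|(a_j^2)''|\le32a_j^2$, so $|\varphi''|\le48$ by \eqref{eq:phi}. The Hessian of $\cL(\alpha,\beta)$ thus has norm at most $48$, while both step sizes in Lemma~\ref{lem:reduction} are at most $1/48$.

It follows that $\alpha\mapsto\alpha-(\eta/d)\,\partial_\alpha\cL(\alpha,\beta)$ is nondecreasing. For $\beta\le0$, this map is nonnegative at $\alpha=0$ by Lemma~\ref{lem:bounds}(c). So $\alpha_t\ge0\ge\beta_t$ implies $\alpha_{t+1}\ge0$. It also implies $\beta_{t+1}\le\beta_t\le0$, by Lemma~\ref{lem:bounds}(a). This proves the first claim by induction.

By Taylor's theorem and the Hessian bound,
\[
L_{t+1}\le L_t-\frac{\eta}{2d}A_t^2-\frac{\eta}{2(N+1)}B_t^2.
\]
The other claims follow, since $L_t\ge0$ and $L_0=(N^2+N-\frac12)/(N+1)^2<1$.
\end{proof}

\subsection{Convergence of the Parameters and the Loss}

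\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:reduction} gives the form of $\Wb^{(t)}$. By Lemma~\ref{lem:descent}, $A_t,B_t\to0$ and Lemma~\ref{lem:bounds} applies at every iterate.

\medskip\noindent\textbf{Step 1: $\alpha_t\to+\infty$.} Lemma~\ref{lem:bounds}(b) with $\varepsilon=1$ gives $c_1e^{-\alpha_t}\le4B_t-A_t\to0$.

\medskip\noindent\textbf{Step 2: $L_\infty=0$ and $\limsup\beta_t/\alpha_t\le-2$.} For large $t$, put $r_t=1+\beta_t/\alpha_t\le1$, so that the logits are $\alpha_t\cdot(r_t,U_1,\dots,U_N)$. Suppose $r_t\to r\in[-\infty,1]$ along a subsequence. Along it, almost surely, $a_*\to1$ if $M>r$ and $a_0\to1$ if $M<r$. By \eqref{eq:phi}, $\varphi$ tends to $0$ in the first case and to $3/2$ in the second. Since $\PP(M=r)=0$, bounded convergence gives
\begin{equation}\label{eq:limit}
L_\infty=\tfrac32\,\PP(M<r)\qquad\text{for every limit point $r\in[-\infty,1]$ of $(r_t)$.}
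\end{equation}
As $L_\infty<1$, the value $1$ is not a limit point.

By Cauchy--Schwarz, $\alpha_t\le(\eta/d)\sqrt t\,(\sum_sA_s^2)^{1/2}=O(\sqrt t)$. Also $\liminf\sqrt t\,B_t=0$, because $B_t\ge0$ and $\sum_tB_t^2<\infty$. We can therefore choose a subsequence along which $\alpha_tB_t\to0$ and $r_t$ tends to some $r\in[-\infty,1)$. Along it, Lemma~\ref{lem:bounds}(a) gives
\[
\alpha_t\,\PP(r_t\le M\le r_t+1/\alpha_t)\le\alpha_tB_t/c\to0.
\]
If $r>-1$, the left side would converge to the density of $M$ at $r$, which is positive. So $r\le-1$, and \eqref{eq:limit} gives $L_\infty=0$. Now \eqref{eq:limit} shows that \emph{every} limit point of $(r_t)$ is at most $-1$. Thus $\limsup\beta_t/\alpha_t\le-2$, and in particular $\beta_t\to-\infty$.

\medskip\noindent\textbf{Step 3: $\liminf\beta_t/\alpha_t\ge-2$.} Fix $\varepsilon\in(0,1)$ and let $z_t=-\beta_t-(2+2\varepsilon)\alpha_t$. Then
\[
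z_{t+1}-z_t=\frac{\eta}{N+1}B_t+\frac{(2+2\varepsilon)\eta}{d}A_t\to0.
\]
If $z_t\ge0$, parts (a) and (b) of Lemma~\ref{lem:bounds} give
\[
B_t\le e^{-2\varepsilon\alpha_t},\qquad A_t\le4e^{-2\varepsilon\alpha_t}-c_\varepsilon e^{-\varepsilon\alpha_t}.
\]
Since $\alpha_t\to\infty$, the negative term dominates for large $t$, and then $z_t\ge0$ implies $z_{t+1}\le z_t$. Because the increments tend to zero, we get $z_{t+1}\le\max(z_t,1)$ for all large $t$. So $(z_t)$ is bounded above. Dividing by $\alpha_t$ gives $\liminf\beta_t/\alpha_t\ge-2-2\varepsilon$, and letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
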